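# A Universal Noise Threshold for Warping-Invariant Geometries of Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The square-root velocity function (SRVF) gives functional data a flat geometry in which time warping acts by isometries, but it is very sensitive to noise. We prove that no other transform removes this defect. We consider every warping-invariant geometry modeled on a Hilbert space, an $\mathbb L^r$ space with $1<r<\infty$, or a Hadamard space, with no assumption of locality, smoothness or continuity. In each of them, some piecewise linear timing perturbation of size $2/n$ on a grid of mesh $1/n$ moves a signal as far as a given macroscopic warp does, up to a constant depending only on the convexity of the space. For curves sampled at Poisson times of rate $n$, it follows that Gaussian noise of level $1/n$ already has an effect comparable to that of a macroscopic warp. The SRVF distance is consistent below this level, so its noise threshold is the best possible. The optimal alignment can be far more stable than the distance. We construct a flat invariant metric whose optimal warps exist without a penalty, collapse no interval, and are stable under uniformly small noise.

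## 1. Introduction

Registration separates the timing of a functional observation from its magnitude (Marron et al., 2015). Early methods compared $f$ with $g\circ\gamma$ by penalized least squares (Ramsay and Li, 1998). That criterion depends on which curve serves as the template, and without the penalty it tends to collapse intervals of time, an effect known as pinching.

The SRVF framework of Srivastava et al. (2011) replaced least squares by a distance with two structural properties. It is *invariant*: warping both curves in the same way does not change their distance. It is also *flat*: after a transform it becomes a Hilbert norm, so that means, principal components and regression are available. However, the transform differentiates the data.

Wu (2026) sought these advantages without differentiation. That paper studies four mismatch functionals on the original signals, with a Sobolev penalty on the centered log-ratio (CLR) coordinate of the warp. Three of them lack invariance and need the penalty to prevent pinching. The fourth gains an isometry by changing how warps act on amplitudes, and is therefore biased. This raises a basic question. Is there a flat invariant geometry that tolerates noise, or is the fragility of the SRVF forced by its geometric properties?

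Earlier work does not settle this. The uniqueness theorem for the Fisher–Rao metric concerns smooth Riemannian metrics and fails in dimension one (Bauer et al., 2016). Diffeomorphism groups have many unitary representations (Vershik et al., 1975), so candidate transforms are plentiful. Derivative-free invariant norms also exist, the simplest being the uniform norm (Frosini and Landi, 2009).

The closest result is due to Megrelishvili (2001): the group of increasing homeomorphisms of $[0,1]$, with the uniform topology, has no nontrivial continuous representation by linear isometries of a reflexive Banach space. Kalton (2007) found a related metric obstruction. Megrelishvili's theorem rules out stability under *all* uniformly small warps, however steep or finely oscillating. It gives no information about perturbations of bounded slope, about a given sampling resolution, or about random noise.

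This paper makes three contributions.

1. *An inequality at a single resolution.* In every invariant geometry with a convexity property of power type, grid perturbations of size $2/n$ and slope between $1/2$ and $3/2$ control macroscopic warps. The constant does not depend on $n$ (Theorem 1).
2. *A sharp noise threshold.* Every such geometry either ignores phase or fails at noise level $1/n$, even if it is tuned to the sample size. The SRVF attains this threshold (Theorem 2 and Corollary 2).
3. *Stable alignment without a penalty.* An explicit flat invariant metric has optimal warps that are inverse consistent, exact, free of collapsed intervals, and stable under uniform noise (Theorem 3).

Section 2 defines the class of geometries. Section 3 states the noise limits, and Section 4 gives the construction. Section 5 is a discussion. All proofs are in the Appendices.

## 2. Warping Functions and Convex Invariant Geometries

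### 2.1 Review: Warps and the SRVF

Let $\mathcal F$ be the space of Lipschitz functions on $[0,1]$, and let $\Gamma$ be the group of increasing bi-Lipschitz homeomorphisms of $[0,1]$. These are the warps whose CLR coordinate $\log\gamma'-\int\log\gamma'$ is bounded (Ma et al., 2024). Let $\Gamma_0$ be the subgroup of piecewise linear warps that equal the identity near $0$ and $1$.

The SRVF of $f$ is $q_f=\operatorname{sgn}(f')\sqrt{|f'|}$. Since $q_{f\circ\gamma}=(q_f\circ\gamma)\sqrt{\gamma'}$, the distance $d_{\mathrm{SRVF}}(f,g)=\|q_f-q_g\|_2$ satisfies
$$
d(f\circ\gamma,g\circ\gamma)=d(f,g)\qquad\text{for all }\gamma\in\Gamma. \tag{1}
$$

### 2.2 The Class of Geometries

**Definition 1.** Let $p\ge2$ and $\kappa>0$. A complete metric space $(X,\rho)$ is *$(p,\kappa)$-convex* if for all $x,y\in X$ there is $m\in X$ such that
$$
\rho(z,m)^p\le\tfrac12\rho(z,x)^p+\tfrac12\rho(z,y)^p-\kappa\,\rho(x,y)^p\qquad\text{for all }z\in X. \tag{2}
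$$

This is the midpoint form of $p$-uniform convexity (Naor and Silberman, 2011). It makes Fréchet $p$-means unique and stable. Hilbert spaces and Hadamard (complete CAT(0)) spaces are $(2,1/4)$-convex. The space $\mathbb L^r$, $1<r<\infty$, satisfies (2) with $p=\max(2,r)$ (Ball et al., 1994).

**Definition 2.** A *convex invariant geometry* is a pseudometric $d(f,g)=\rho(Q(f),Q(g))$ on $\mathcal F$. Here $X$ is $(p,\kappa)$-convex, $\Gamma$ acts on $X$ by isometries, and $Q:\mathcal F\to X$ satisfies $Q(f\circ\gamma^{-1})=\gamma\,Q(f)$.

Neither $Q$ nor the action is assumed to be continuous or measurable.

Call $d$ *flat* if $d(f,g)=\|Q(f)-Q(g)\|$ for some map $Q$ into a real Hilbert space. Every flat $d$ satisfying (1) is a convex invariant geometry, because the isometry $Q(f)\mapsto Q(f\circ\gamma^{-1})$ extends uniquely to the closed affine hull of $Q(\mathcal F)$. In particular, the definition covers every positive definite kernel that is invariant under simultaneous warping.

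## 3. Noise Limits of Invariant Geometries

### 3.1 The Jitter Inequality

**Definition 3.** For $s>0$, an *$s$-jitter* is a map
$$
u(t)=t+\sum_{i\in I}e_i\Big(1-\frac{|t-is|}{4s}\Big)_+,\qquad |e_i|\le2s,
$$
where $I$ is a finite set of integers that are at least $8$ apart. Let $\mathcal J_s$ be the set of $s$-jitters equal to the identity outside $[20s,1-20s]$.

An $s$-jitter is linear between consecutive points of $s\mathbb Z$. Its slopes lie in $[1/2,3/2]$, and it moves no point by more than $2s$.

**Theorem 1 (Jitter Inequality).** *There is a constant $C=C(p,\kappa)$ with the following property. For each $\gamma\in\Gamma_0$ there is $n_0=n_0(\gamma,p,\kappa)$ such that*
$$
d(f\circ\gamma,f)\le C\sup_{u\in\mathcal J_{1/n}}d(f\circ u,f)
$$
*for every $n\ge n_0$, every $f\in\mathcal F$, and every convex invariant geometry $d$ with parameters $(p,\kappa)$.*

The proof is in Appendix A. At least a multiple of $n$ jitters must be composed to obtain a nontrivial $\gamma$, so the triangle inequality alone loses a factor of at least that order. Convexity removes this factor completely.

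**Corollary 1 (One Full Derivative Is Necessary).** *Suppose that a convex invariant geometry is continuous at $f$ with respect to a Hölder norm of exponent less than one. Then $d(f\circ\gamma,f)=0$ for all $\gamma\in\Gamma$.*

The same conclusion therefore holds under continuity in any weaker norm, such as the uniform or $\mathbb L^2$ norm.

### 3.2 The Threshold for Additive Noise

Theorem 1 concerns the worst jitter. A geometry might still tolerate typical random errors, and the next result excludes this.

Let $T_1<T_2<\cdots$ be the points of a Poisson process of rate $n$ on $[0,1]$. We observe
$$
Y_i=f(T_i)+\sigma\varepsilon_i,
$$
where the $\varepsilon_i$ are independent standard normal variables, independent of the sampling times. Let $\hat f_n$ be the linear interpolant of the data. It is extended by constants beyond the extreme sampling times, and is zero if there are no observations. Probabilities are outer probabilities when necessary.

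**Theorem 2 (Noise Is Comparable to Phase).** *For each $a>0$ there is $c=c(a,p,\kappa)>0$ with the following property. Let $\gamma\in\Gamma_0$ and $n\ge n_0(\gamma,p,\kappa)$. Let $f\in\mathcal F$ and $\sigma>0$ satisfy $n\sigma\ge a\operatorname{Lip}(f)$. Then, for every convex invariant geometry $d$ with parameters $(p,\kappa)$ and every $g\in\mathcal F$,*
$$
\mathbb P\big\{d(\hat f_n,g)\ge c\,d(g\circ\gamma,g)\big\}\ge c .
$$

The proof is in Appendix B. The choice $g=f$ bounds the error of the observed curve from below. Taking $g$ to be an independent noisy record of $f$ shows that, with probability at least $c$, two replicates of the same signal differ by a fixed fraction of the effect of $\gamma$.

The constants do not depend on $d$. The geometry may therefore depend on $n$ and $\sigma$, and it may include any nonlinear smoother that commutes with warping.

**Corollary 2 (Optimality of the SRVF Threshold).** *Let $f\in\mathcal F$ and $\sigma=\sigma_n$.*

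1. *If $n\sigma_n\to0$, then $d_{\mathrm{SRVF}}(\hat f_n,f)\to0$ in probability.*
2. *If $n\sigma_n\not\to0$ and a convex invariant geometry satisfies $d(\hat f_n,f)\to0$ in probability, then $d(f\circ\gamma,f)=0$ for all $\gamma\in\Gamma_0$.*

### 3.3 An Illustrative Example and a Summary

Take $f(t)=t$. For $u\in\mathcal J_{1/n}$, the curve $f\circ u$ is the linear interpolant of equally spaced observations of $f$ with errors of at most $2/n$. By Theorem 1, errors of this size move even a straight line by a fixed fraction of the effect of a macroscopic warp.

Table 1 shows that the hypotheses cannot be dropped. Any three of the four properties are compatible, and Corollary 1 says that all four are not.

**Table 1.** Four properties of a distance between signals.

| Distance | Convex | Invariant | Detects phase | Stable under uniform noise |
|---|---|---|---|---|
| $\mathbb L^2$ distance | Yes | No | Yes | Yes |
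| Uniform distance | No | Yes | Yes | Yes |
| Difference of maxima | Yes | Yes | No | Yes |
| SRVF distance | Yes | Yes | Yes | No |

## 4. Stable Alignment Without a Penalty

Section 3 concerns the distance before alignment. It leaves open the possibility that an optimal warp absorbs the noise in its slope while staying uniformly close to the correct warp. We now realize this possibility.

For a continuous signal $f$, define a clock $\tau_f$ by
$$
V_k(f,t)=\sup_{0\le t_0\le\dots\le t_k\le t}\ \sum_{i=1}^k|f(t_i)-f(t_{i-1})|,\qquad \tau_f(t)=\sum_{k\ge1}2^{-k}V_k(f,t).
$$
Then set
$$
d_*(f,g)^2=\tau_f(1)+\tau_g(1)-2\int_0^1e^{-(f-g)^2}\sqrt{d\tau_f\,d\tau_g}. \tag{3}
$$
The last term is a Hellinger integral, computed from densities with respect to any dominating measure.

The clock follows the idea of Morse's (1936) parametrization of curves. Weighted square-root matching functionals were studied by Trouvé and Younes (2000), and Billig (2026) uses Hellinger geometry for time warping. The purpose of (3) is to combine such a functional with a clock that is continuous in the uniform norm.

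Let $\mathcal C$ be the set of continuous signals that are constant on no interval, and let $\mathcal H$ be the group of increasing homeomorphisms of $[0,1]$. Following Wu (2026), call a continuous signal *reasonable* if it consists of finitely many strictly monotone pieces.

**Theorem 3 (Stable Penalty-Free Alignment).** *The function $d_*$ is a flat, $\mathcal H$-invariant pseudometric on $C[0,1]$, and a metric on $\mathcal C$. For reasonable $f$ and $g$ the following hold.*

1. *Existence. The infimum of $d_*(f,g\circ\gamma)$ over $\gamma\in\mathcal H$ is attained.*
2. *Symmetry and exactness. The minimizers for $(g,f)$ are the inverses of those for $(f,g)$. If $f=g\circ\gamma_0$ with $\gamma_0\in\mathcal H$, then $\gamma_0$ is the only minimizer.*
3. *Stability. Let $f_n,g_n\in\mathcal C$ converge uniformly to $f,g$, and let $\gamma_n\in\mathcal H$ minimize $d_*(f_n,g_n\circ\gamma)$ up to $o(1)$. Then the infima converge to the minimum for $(f,g)$. Every subsequence of $(\gamma_n)$ has a further subsequence that converges uniformly to a minimizer for $(f,g)$.*

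The proof is in Appendix C. Taking $f_n=f$ and $g_n=g$ shows that no minimizing sequence collapses an interval, whatever the amplitude mismatch. For the SRVF distance, existence generally requires weakly increasing reparametrizations (Bruveris, 2016).

Part 3 applies to the raw interpolants of Section 3.2 whenever $\sigma_n\sqrt{\log n}\to0$, provided their two end pieces are given slope one so that they lie in $\mathcal C$. For a fixed noise level, it applies after any uniformly consistent smoother with values in $\mathcal C$. No consistent estimate of a derivative is needed.

## 5. Discussion

The noise sensitivity of the SRVF follows from invariance and convexity alone. A method that compares unaligned noisy curves and detects their phase must give up one of these two properties, unless the noise is of smaller order than the sampling interval. The derivative-free objectives of Wu (2026) give up invariance under the action $f\mapsto f\circ\gamma$, and so does ordinary presmoothing. Theorem 3 shows that both properties can be kept when only the alignment and the distance after alignment are required.

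Three limitations remain. The constants in Theorems 1 and 2 are not optimized and are not useful numerically. The proof of Theorem 2 uses the randomness of the sampling times, so for equally spaced samples we have only the worst-case statement of Theorem 1. Finally, Theorem 3 gives neither a convergence rate nor pointwise bounds on the slope of the optimal warp.

# Appendices

## Appendix A. Proof of the Jitter Inequality

Constants $C$ in this appendix depend only on $(p,\kappa)$ and may change between occurrences. For $x\in X$ put
$$
E_s(x)=\sup_{u\in\mathcal J_s}\rho(ux,x).
$$
The displacement $\rho(ux,x)$ is subadditive in $u$ and is unchanged when $u$ is inverted. We will show that $x$ can be moved a distance $O(E_s(x))$ so that its displacement is halved at a *coarser* scale. Repeating this step reaches the macroscopic scale at a bounded total cost.

### A.1 Factorizations of Piecewise Linear Maps

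Here a *map* is an increasing piecewise linear homeomorphism of $\mathbb R$ with bounded support, and products are compositions. The *jump* of $u$ at $t$ is $j_u(t)=\log u'(t+)-\log u'(t-)$, and a *knot* is a point with nonzero jump. The *complexity* of $u$ on a set $S$ is
$$
\nu(u;S)=\sum_{t\in S}\lceil|j_u(t)|\rceil .
$$
Since $j_{uv}=j_u\circ v+j_v$, we have $\nu(uv;S)\le\nu(u;v(S))+\nu(v;S)$.

A *tent* on a compact interval is a map supported there with at most one interior knot. It is a *unit tent* if the jump at that knot has modulus at most one. On a given interval, $b_{\xi,\zeta}$ denotes the tent that sends its interior knot $\xi$ to $\zeta$.

**Lemma 1.**

(a) *A map supported in a compact interval $I$ is a product of at most $\nu(u;\operatorname{int}I)$ unit tents on $I$.*

(b) *Suppose that $u$ is supported on finitely many non-overlapping intervals ("cells") of length $s$. Suppose that it preserves each cell and has complexity at most $m$ inside each. Then $u$ is a product of at most $Cm$ $s$-jitters and their inverses, all supported within $4s$ of the cells.*

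(c) *Let $L$ be a positive integer. Suppose that $u$ has slopes in $[1/L,L]$, moves points by at most $Ls$, and has at most $L$ knots in any interval of length $s$. Then $u$ is a product of at most $C(L)$ $s$-jitters and their inverses, all supported within $6s$ of the support of $u$.*

*Proof.* (a) Let $\xi$ be an interior knot of $u$, and let $b$ be the tent on $I$ with knot $\xi$ and any prescribed jump $\lambda$. The interior jumps of $ub^{-1}$ are those of $u$, relocated by $b$, except that $j_u(\xi)$ becomes $j_u(\xi)-\lambda$. A suitable $|\lambda|\le1$ lowers the complexity by one. A map on $I$ without interior knots is the identity. We call this procedure *peeling*.

(b) By peeling with jumps of modulus at most $1/100$, we can write $u$ as a product of $100m$ maps, each of which is a tent with such a jump on every cell. Consider one of these tents. Its three jumps, counting the two endpoints, all have modulus at most $1/100$.

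Let $o\in s\mathbb Z$ be nearest to the center of its cell, and peel the tent on $[o-4s,o+4s]$. This gives three tents, each of which moves points by less than $s/10$. Their interior knots, and the images of those knots, therefore lie within $2s$ of $o$. Each of the three can be written as
$$
b_{\xi,\zeta}=b_{o,\zeta}\,b_{o,\xi}^{-1},
$$
and $b_{o,\zeta}$ and $b_{o,\xi}$ are $s$-jitters. Split the cells into nine classes according to their rank modulo $9$. Within a class the enlarged intervals do not overlap, so the factorizations can be carried out simultaneously.

(c) Put $u_\theta=(1-\theta)\,\mathrm{id}+\theta u$. Then $u$ is the product of $4L$ maps $v=u_{\theta+1/(4L)}u_\theta^{-1}$. Each $v$ moves points by at most $s/4$ and has complexity at most $C(L)$ on intervals of length $s$.

Let $w$ be the product of the tents on $[is-s/2,is+s/2]$ that send $is$ to $v(is)$. Then $w^{-1}v$ fixes $s\mathbb Z$. Apply (b) to $w$ and to $w^{-1}v$. The cells on which they are nontrivial lie within $2s$ of the support of $u$. ∎

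A $2s$-jitter satisfies (c) with $L=4$. Hence there is an absolute constant $A\ge1$ such that
$$
E_{2s}(x)\le2^AE_s(x). \tag{4}
$$

### A.2 Centers and Means

**Lemma 2.**

(a) *Let $F(y)$ be either $\sup_{z\in S}\rho(y,z)^p$ for a nonempty bounded set $S$, or the average of $\rho(y,z_i)^p$ over a finite list. Then $F$ has a unique minimizer $\beta$, and*
$$
F(y)\ge F(\beta)+2\kappa\,\rho(y,\beta)^p\qquad\text{for all }y. \tag{5}
$$
*In the first case we call $\beta$ the center of $S$. In the second we call $\beta$ the mean, and $\mu=F(\beta)$ the spread, of the list.*

(b) *If two lists of equal length lie in a ball of radius $D$ and satisfy $\rho(z_i,z_i')\le\epsilon$, then $|\mu-\mu'|+\rho(\beta,\beta')^p\le C\epsilon D^{p-1}$.*

(c) *A list of length $2N$ and spread $\mu$ in a ball of radius $D$ has a sublist of length $N$ with spread at least $\mu-CD^pN^{-1/(p-1)}$.*

*Proof.* (a) The function $F$ is continuous and inherits (2). Minimizing sequences are therefore Cauchy. Applying the inherited inequality to $y$ and $\beta$ gives (5).

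(b) Since $\mu\le D^p$, a mean is within $D$ of some point of its list. It therefore lies in the concentric ball of radius $2D$. On that ball the two functions $F$ differ by at most $C\epsilon D^{p-1}$. The claim follows from (5).

(c) We use the leave-one-out argument familiar from Bousquet and Elisseeff (2002). For a list of length $l+1$, let $F_i,\beta_i,\mu_i$ refer to the list with $z_i$ deleted. From (5) and $F(\beta)\le F(\beta_i)$,
$$
2\kappa\rho(\beta,\beta_i)^p\le F_i(\beta)-\mu_i\le\frac{\rho(\beta_i,z_i)^p-\rho(\beta,z_i)^p}{l}\le\frac{CD^{p-1}}{l}\,\rho(\beta,\beta_i).
$$
Thus $F_i(\beta)-\mu_i\le CD^pl^{-p/(p-1)}$. The numbers $F_i(\beta)$ have average $\mu$, so some deletion lowers the spread by at most $CD^pl^{-p/(p-1)}$. Perform $N$ such deletions. ∎

### A.3 The Main Estimate

**Proposition 1.** *Put $\alpha=1/(4p^3)$. Let $k\ge16$ be a power of two, and suppose that $\mathcal E=E_s(x)+E_{s/k}(x)$ is finite. Then there is $x'\in X$ with*
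$$
\rho(x',x)\le C\mathcal E\log k,\qquad E_{2s}(x')\le Ck^{-\alpha}\mathcal E .
$$

*Proof.* If $80s\ge1$, then $\mathcal J_{2s}$ is trivial and we take $x'=x$. Otherwise, measure time in units of $s$. Let $j$ range over the integers with $[j,j+1]\subset[24,1/s-24]$.

*Step 1: A point almost fixed by maps supported on short cells.* We compare the radii of an increasing family of sets, an idea used in the study of cocycle growth (de Cornulier et al., 2007).

For $1\le i\le k$, let $B_i$ consist of all products of one unit tent on each cell $j+[(i-1)/k,i/k]$. Put $S_0=\{x\}$ and $S_i=B_iS_{i-1}$. These sets increase with $i$. By Lemma 1(b) at scale $s/k$, they all lie within $C\mathcal E$ of $x$. Let $y_i$ be the center of $S_i$ and $r_i=\sup_{z\in S_i}\rho(y_i,z)$. For some $i$,
$$
r_i^p-r_{i-1}^p\le C\mathcal E^p/k .
$$

Fix this $i$ and put $y=y_{i-1}$, so that $\rho(y,x)\le C\mathcal E$. For $b\in B_i$, the point $by$ is the center of $bS_{i-1}\subset S_i$. By (5),
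$$
2\kappa\rho(by,y_i)^p\le r_i^p-r_{i-1}^p .
$$
The same holds for $b=\mathrm{id}$, so $\rho(by,y)\le Ck^{-1/p}\mathcal E$.

Write $K_j=j+[(i-1)/k,i/k]$. By Lemma 1(a), any map $v$ supported on $\bigcup_jK_j$ with complexity at most $m$ inside each $K_j$ satisfies
$$
\rho(vy,y)\le Cmk^{-1/p}\mathcal E. \tag{6}
$$

*Step 2: Moving the gaps between the cells.* Let $o_j$ be the midpoint of $K_j$, and let $\Lambda$ be the convex hull of these midpoints. Then $\Lambda\supset[26,1/s-26]$.

The closed gap $W_j$ between $K_j$ and $K_{j+1}$ has length at least $15/16$. It therefore contains $14$ consecutive cells of the grid $\frac1{16}\mathbb Z$. Let $Z_j$ be the union of cells $2$ through $13$, let $P_j$ be cell $4$, and let $R_j$ be cell $10$.

Put $N=\lceil k^{1/(2p)}\rceil$. A *placement* $V$ is a choice, for every gap, of a closed interval $V_j\subset Z_j$ of length at least $1/(100N)$. Let $u_V$ be the map supported in $\Lambda$ that fixes every $o_j$, sends each $W_j$ affinely onto $V_j$, and is affine on the remaining pieces. Its complexity on each $[o_j,o_{j+1}]$ is at most $C\log k$. By Lemma 1(b), the point $z_V=u_Vy$ satisfies
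$$
\rho(z_V,x)\le D:=C\mathcal E\log k. \tag{7}
$$

Suppose that a map $h$ is supported in $\Lambda$, has complexity at most $CN\log k$ on unit intervals, and sends every $V_j$ affinely onto $V_j'$. Then $u_{V'}^{-1}hu_V$ is the identity on every $W_j$ and outside $\Lambda$. Its complexity inside each $K_j$ is at most $CN\log k$. So (6) gives
$$
\rho(hz_V,z_{V'})\le CNk^{-1/p}D\le Ck^{-1/(2p)}D. \tag{8}
$$

*Step 3: Averaging over placements.* A *chain* $\mathcal V$ is a list of at most $2N$ placements $V^1,V^2,\dots$ such that, for every $j$, the intervals $V_j^1,V_j^2,\dots$ are in increasing order with gaps of at least $1/(100N)$. Let $\beta(\mathcal V)$ and $\mu(\mathcal V)$ be the mean and spread of the corresponding points $z_{V^1},z_{V^2},\dots$.

Any two chains $\mathcal V,\mathcal V'$ of equal length are related by a single map $h$ of the kind used in (8). It fixes the $o_j$, matches corresponding intervals affinely, and interpolates linearly in between. For any $h$ of that kind which carries $\mathcal V$ to $\mathcal V'$, Lemma 2(b) gives
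$$
|\mu(\mathcal V)-\mu(\mathcal V')|+\rho\big(h\beta(\mathcal V),\beta(\mathcal V')\big)^p\le Ck^{-1/(2p)}D^p. \tag{9}
$$
Thus all subchains of a given length look almost alike. This is a finite metric analogue of the spreadable sequences of Ryll-Nardzewski (1957).

Let $\mathcal V$ have length $2N$, with first half $\mathcal V'$ and second half $\mathcal V''$. By Lemma 2(c) and (9), *every* chain of length $N$ has spread at least $\mu(\mathcal V)-Ck^{-1/(2p^2)}D^p$. On the other hand, (5) gives
$$
\mu(\mathcal V)\ge\tfrac12\mu(\mathcal V')+\tfrac12\mu(\mathcal V'')+\kappa\rho\big(\beta(\mathcal V),\beta(\mathcal V')\big)^p+\kappa\rho\big(\beta(\mathcal V),\beta(\mathcal V'')\big)^p .
$$
Consequently,
$$
\rho\big(\beta(\mathcal V'),\beta(\mathcal V'')\big)\le Ck^{-2\alpha}D. \tag{10}
$$

*Step 4: The new point.* Divide each $P_j$ into $2N$ equal parts and keep alternate parts. This defines a chain $\mathcal P$ of length $N$. Define $\mathcal R$ from the $R_j$ in the same way. Put $x'=\beta(\mathcal P)$. By (7), $\rho(x',x)\le2D$.

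Let $h$ be a $\frac1{16}$-jitter supported in $\Lambda$. It is affine on $P_j$ with slope at least $1/2$, and it sends $P_j$ into cells $2$ through $6$. Hence both concatenations $(\mathcal P,\mathcal R)$ and $(h\mathcal P,\mathcal R)$ are chains. By (9) and two applications of (10), consecutive points in the list
$$
hx',\quad\beta(h\mathcal P),\quad\beta(\mathcal R),\quad x'
$$
are within $Ck^{-2\alpha}D$ of each other. So $\rho(hx',x')\le Ck^{-\alpha}\mathcal E$.

Finally, return to the original units. Five applications of Lemma 1(c) write any element of $\mathcal J_{2s}$ as a bounded product of $(s/16)$-jitters and their inverses. The support grows by less than $12s$, so these jitters are supported in $[28s,1-28s]\subset\Lambda$. ∎

### A.4 Proof of Theorem 1

Proposition 1 involves two scales. We first use it to control the coarser scale by the finer one.

Fix $x$ and $s$ with $E_s(x)<\infty$, and put $e_l=\max_{0\le i\le l}E_{2^is}(x)$. These numbers are finite by (4). For $l\ge4$, apply Proposition 1 at scale $2^ls$ with $k=2^l$. It gives a point $x'$ with
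$$
\rho(x',x)\le Cl\,e_l,\qquad E_{2^{l+1}s}(x')\le C2^{-\alpha l}e_l. \tag{11}
$$
For integers $0\le i\le\alpha l/A$, inequalities (4) and (11) yield
$$
E_{2^{l+1+i}s}(x)\le2\rho(x',x)+2^{Ai}E_{2^{l+1}s}(x')\le Cl\,e_l .
$$
Thus $e_{l'}\le Cl\,e_l$ for $l'=l+1+\lfloor\alpha l/A\rfloor$, and $l'\ge(1+\alpha/A)l$. Starting from $e_4\le Ce_0$ and iterating $O(\log l)$ times, we obtain
$$
e_l\le\exp(C\log^2l)\,E_s(x).
$$

This grows more slowly than $2^{\alpha l}$. We may therefore fix $l=l(p,\kappa)$ so large that (11), with $M=2^{l+1}$, becomes
$$
\rho(x',x)\le CE_s(x),\qquad E_{Ms}(x')\le\tfrac12E_s(x). \tag{12}
$$
Such a point $x'$ exists for every $x$ and $s$ with $E_s(x)<\infty$.

Now let $x=Q(f)$ and $E=E_{1/n}(x)$, which we may assume to be finite. Iterating (12) gives points $x_j$ with
$$
\rho(x_j,x)\le CE,\qquad E_{M^j/n}(x_j)\le2^{-j}E .
$$

Choose $s_\gamma>0$ so that $\gamma$ is supported in $[26s_\gamma,1-26s_\gamma]$. For $n\ge1/s_\gamma$, choose $j$ with $s_\gamma/M<M^j/n\le s_\gamma$. By Lemma 1(c), $\gamma$ is a product of at most $L_\gamma$ elements of $\mathcal J_{M^j/n}$ and their inverses, where $L_\gamma$ depends only on $\gamma$ and $M$. Therefore
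$$
d(f\circ\gamma,f)=\rho(\gamma x,x)\le2\rho(x_j,x)+\rho(\gamma x_j,x_j)\le(C+L_\gamma2^{-j})E .
$$
Since $j\to\infty$ with $n$, we have $L_\gamma2^{-j}\le1$ for $n\ge n_0(\gamma,p,\kappa)$. ∎

### A.5 Proof of Corollary 1

For $u\in\mathcal J_{1/n}$, the function $f\circ u-f$ has uniform norm at most $2\operatorname{Lip}(f)/n$ and Lipschitz constant at most $\frac52\operatorname{Lip}(f)$. It therefore tends to zero in every Hölder norm of exponent less than one, uniformly in $u$. Theorem 1 gives $d(f\circ\gamma,f)=0$ for $\gamma\in\Gamma_0$.

Any $\gamma\in\Gamma$ is a uniform limit of warps $\gamma_j\in\Gamma_0$ with bounded Lipschitz constants. Then $f\circ\gamma_j\circ\gamma^{-1}\to f$ in the same Hölder norms. Hence
$$
d(f,f\circ\gamma)=d(f\circ\gamma_j,f\circ\gamma)=d(f\circ\gamma_j\circ\gamma^{-1},f)\to0 .
$$
∎

## Appendix B. Proof of the Noise Threshold

If two interpolants satisfy $\hat f=\tilde f\circ U$ for a warp $U$, invariance gives
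$$
d(g\circ U,g)\le d(\hat f,g)+d(\tilde f,g). \tag{13}
$$
We will write every deterministic jitter as a bounded product of random warps $U$, each of which relates two data sets having exactly the law of the observations. Such a coupling must balance every move by a reverse move elsewhere. Commutators will cancel the reverse moves.

### B.1 Tents as Products of Commutators

The group of compactly supported piecewise linear maps is known to be perfect (Epstein, 1970). We need a uniform version for tents.

**Lemma 3.** *For $\zeta\in[1/4,3/4]$, the tent $b=b_{1/2,\zeta}$ on $[0,1]$ is a product of commutators of maps supported in $[-1/4,5/4]$. The number of commutators and the complexities of these maps are bounded by absolute constants.*

*Proof.* Consider the group of families of maps, indexed by $\zeta$, that are supported in $[-1/4,5/4]$ and have uniformly bounded complexity. It suffices to show that the family $b$ is zero in the abelianization of this group, which we write additively. An affine copy of a map on $[0,1]$, placed on a subinterval of length at least $1/3$, is conjugate to the original by a map of bounded complexity. The two therefore have the same class.

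Let $\omega$ be a word with $r\le3$ letters $\mathsf L$ and $r$ letters $\mathsf R$. Divide $[0,1]$ into $2r$ equal parts. Let $G_\omega$ have slope $2\zeta$ on the parts marked $\mathsf L$ and slope $2(1-\zeta)$ on those marked $\mathsf R$. Then $G_{\mathsf{LLRR}}=G_{\mathsf{LLLRRR}}=b$. The maps $G_{\mathsf{LRLR}}$ and $G_{\mathsf{LRLRLR}}$ consist of two and three affine copies of $b$, respectively.

Replacing an adjacent pair $\mathsf{LR}$ by $\mathsf{RL}$ multiplies $G_\omega$ on the left by a copy of $b^*=b_{\zeta,1-\zeta}$ on an interval of length $1/r$. One replacement turns $\mathsf{LLRR}$ into $\mathsf{LRLR}$, and three turn $\mathsf{LLLRRR}$ into $\mathsf{LRLRLR}$. So
$$
2b=b+b^*,\qquad3b=b+3b^* .
$$
The first relation gives $b^*=b$, and the second then gives $b=0$. ∎

### B.2 Randomizing the Knots

Call a random map $w$ *diffuse* if its knots lie among the coordinates of a random vector $(\xi_1,\dots,\xi_r)\in(-1,2)^r$, with $r\le21$ fixed, such that both this vector and $(w(\xi_1),\dots,w(\xi_r))$ have Lebesgue densities bounded by an absolute constant.

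**Lemma 4.** *Each map appearing in the commutators of Lemma 3 is almost surely a product of a fixed number of diffuse maps. The factors may be dependent.*

*Proof.* Peel the map on $[-1/2,3/2]$. This gives a bounded number of unit tents, which we pad with trivial tents to a fixed number. Unit tents have slopes in $[1/e,e]$. All their interior knots, and the images of those knots, therefore stay at least $10\delta$ from the endpoints, for an absolute $\delta\in(0,1/40]$. It suffices to treat one such tent $b$. Let $\eta_1,\eta_2,\eta_3$ be its endpoints and its interior knot.

Given a point $\eta$, draw independent uniform variables
$$
\lambda\in(\eta-2\delta,\eta-\delta),\qquad\xi,\xi'\in(\eta+\delta,\eta+2\delta),\qquad\lambda'\in(\eta+3\delta,\eta+4\delta),
$$
and form the tent $b_{\xi,\xi'}$ on $[\lambda,\lambda']$. Let $w_1$ be the product of three independent such tents around the $\eta_i$. Construct $w_2$ independently around the $b(\eta_i)$. Then
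$$
b=w_2^{-1}\,(w_2bw_1^{-1})\,w_1,
$$
and the two outer factors are diffuse.

The knots of the middle factor lie among three groups of points. The first consists of the nine points $\lambda,\xi',\lambda'$ used in $w_1$, which have a bounded joint density. The second consists of the three points
$$
w_1(\eta)=\lambda+\frac{(\eta-\lambda)(\xi'-\lambda)}{\xi-\lambda},\qquad\eta\in\{\eta_1,\eta_2,\eta_3\}.
$$
Given the first group, each of these is a monotone function of its own variable $\xi$, with derivative bounded away from zero. The third group consists of the images under $w_1b^{-1}$ of the nine points $\lambda,\xi,\lambda'$ used in $w_2$. Given $w_1$, these are uniformly bi-Lipschitz images of independent uniform variables.

The $21$ points therefore have a bounded joint density. Their images under the middle factor have the same description, with $w_1$ and $w_2$ interchanged and $b$ inverted. ∎

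### B.3 Proof of Theorem 2

Fix $u\in\mathcal J_{1/n}$. Enlarge the interval of each of its tents to a concentric *block* $B\subset[0,1]$ of length $24/n$, and identify $B$ affinely with $[-1,2]$. By writing $u$ as a product of three jitters, we may first assume that the blocks do not overlap. The data in different blocks are then independent. Let $\Pi_B$ be the law of the data in $B$.

*Step 1: Coupling two data sets.* Let $w_B$ be diffuse maps on the blocks, independent across blocks, with associated vectors $(\xi_l)$. Let $o_B$ be the midpoint of $B$. Draw independent marks $Y_l$ uniformly from $[f(o_B)-\sigma,f(o_B)+\sigma]$, and form the configurations
$$
\omega_B=\{(\xi_l,Y_l)\},\qquad\omega_B'=\{(w_B(\xi_l),Y_l)\}.
$$

Under $\Pi_B$, the number of observations is Poisson with mean $24$. Also $|f-f(o_B)|\le12\sigma/a$ on $B$. So the Gaussian density of each mark is at least $(2\pi\sigma^2)^{-1/2}\exp\{-(1+12/a)^2/2\}$ on the chosen range. It follows that there is an integer $H=H(a)\ge3$ with
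$$
\operatorname{law}(\omega_B)+\operatorname{law}(\omega_B')\le H\,\Pi_B .
$$

Give the blocks independent uniform labels in $\{1,\dots,H\}$, independently of all the maps. For two distinct labels $i,j$, construct a pair of data sets as follows.

- On blocks labeled $i$, use $(\omega_B,\omega_B')$.
- On blocks labeled $j$, use $(\omega_B',\omega_B)$.
- On every other block, use one common configuration with law $\big(H\Pi_B-\operatorname{law}(\omega_B)-\operatorname{law}(\omega_B')\big)/(H-2)$.
- Outside the blocks, use common data drawn from the model.

After averaging over the labels, each data set has exactly the law of the observations.

Let $U$ equal $w_B$ on blocks labeled $i$, equal $w_B^{-1}$ on blocks labeled $j$, and equal the identity elsewhere. All knots of $U$ are sampling times of the first data set. Moreover, $U$ carries these sampling times to those of the second data set and preserves the marks. Hence the interpolants satisfy $\hat f=\tilde f\circ U$, and (13) holds. We call such a random warp $U$ *admissible*.

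*Step 2: Canceling the reverse moves.* Use the same labels throughout. By Lemma 3, $u$ is a bounded product of warps that are commutators $[v_B,v_B']$ on each block. Consider one of these warps, and fix distinct labels $i,j,j'$.

By Lemma 4, applied independently on each block, a bounded product of admissible warps equals $v_B$ on blocks labeled $i$ and is the identity off the blocks labeled $i$ or $j$. Another such product equals $v_B'$ on blocks labeled $i$ and is the identity off those labeled $i$ or $j'$. The commutator of the two products equals $[v_B,v_B']$ on blocks labeled $i$, and is the identity everywhere else.

Multiply over all labels $i$, over the commutators, and over the three jitters. We find that the original $u$ is almost surely a product of $L=L(a)$ admissible warps and their inverses.

*Step 3: Conclusion.* By (13), almost surely
$$
d(g\circ u,g)\le\sum_{l=1}^{2L}d(\hat f^{(l)},g),
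$$
where every $\hat f^{(l)}$ has the law of $\hat f_n$. At least one term is at least $d(g\circ u,g)/(2L)$. The union bound, which is valid for outer probabilities, gives
$$
\mathbb P\Big\{d(\hat f_n,g)\ge\frac{d(g\circ u,g)}{2L}\Big\}\ge\frac1{2L}.
$$
By Theorem 1 we can choose $u$ with $d(g\circ u,g)\ge d(g\circ\gamma,g)/(2C)$. This proves the theorem. ∎

### B.4 Proof of Corollary 2

Part 2 follows from Theorem 2 with $g=f$, along a subsequence on which $n\sigma_n$ is bounded below.

For part 1, the pointwise inequality $(q_f-q_g)^2\le2|f'-g'|$ gives $d_{\mathrm{SRVF}}(\hat f_n,f)^2\le2\|\hat f_n'-f'\|_1$. Let $\bar f_n$ interpolate the noise-free values. Then
$$
\mathbb E\|\hat f_n'-\bar f_n'\|_1\le n\sigma_n\,\mathbb E|\varepsilon_1-\varepsilon_2|\to0 .
$$
The function $\bar f_n'$ is obtained by averaging $f'$ between sampling times and setting it to zero on the two end pieces. This operation is a contraction of $\mathbb L^1$, and on continuous functions it converges in $\mathbb L^1$ to the identity as the largest gap tends to zero. By density, $\|\bar f_n'-f'\|_1\to0$ in probability. ∎

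## Appendix C. Proof of Theorem 3

*1. The clock.* The definition gives $\tau_{f\circ\gamma}=\tau_f\circ\gamma$ for $\gamma\in\mathcal H$. It also gives $|V_k(f,t)-V_k(g,t)|\le2k\|f-g\|_\infty$, so
$$
\|\tau_f-\tau_g\|_\infty\le4\|f-g\|_\infty. \tag{14}
$$

For $s<t$, let $\omega$ be the oscillation of $f$ on $[s,t]$. Replacing each $t_i$ by $\min(t_i,s)$ shows that $0\le\tau_f(t)-\tau_f(s)\le4\omega$. Hence $\tau_f$ is continuous and nondecreasing.

We also have $V_{k+2}(f,t)\ge V_k(f,s)+\omega$. If $\tau_f(t)=\tau_f(s)$, then $V_k(f,t)=V_k(f,s)$ for all $k$, and so $V_{2k+1}(f,s)\ge k\omega$. Uniform continuity of $f$ gives $V_k(f,s)=o(k)$, which forces $\omega=0$. Thus $\tau_f$ is strictly increasing for $f\in\mathcal C$.

*2. The metric.* The Gaussian kernel has the form $e^{-(y-y')^2}=\langle\phi(y),\phi(y')\rangle$, where $\phi$ is an injective map into the unit sphere of a Hilbert space. For any measure $\lambda$ dominating both clocks,
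$$
d_*(f,g)^2=\int\Big\|\phi(f)\sqrt{d\tau_f/d\lambda}-\phi(g)\sqrt{d\tau_g/d\lambda}\Big\|^2d\lambda .
$$
One $\lambda$ serves any finite set of signals. So the integral in (3) is a positive definite kernel, and $d_*$ is flat. Invariance follows by a change of variables.

If $d_*(f,g)=0$, then $d\tau_f=d\tau_g$ and $f=g$ almost everywhere for this measure. For $f\in\mathcal C$ the measure has full support, so $f=g$.

Inverse consistency follows from symmetry and invariance. If $g\circ\gamma=g\circ\gamma_0$ with $g\in\mathcal C$, then $\tau_g\circ\gamma=\tau_g\circ\gamma_0$, so $\gamma=\gamma_0$. This proves part 2.

*3. A compact reformulation.* For $f,g\in\mathcal C$, put $\theta_f=\tau_f/\tau_f(1)$ and $\tilde f=f\circ\theta_f^{-1}$, and define $\theta_g,\tilde g$ likewise. Set
$$
\chi(x,y)=e^{-(\tilde f(x)-\tilde g(y))^2},\qquad\mathcal K=\Big\{h\in\mathbb L^2[0,1]:0\le h\le2,\ \int h=1\Big\}.
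$$
For $h\in\mathcal K$, let $x(s)=\int_0^sh$ and $y(s)=2s-x(s)$, and define
$$
\Phi(h)=\int_0^1\chi\big(x(s),y(s)\big)\sqrt{h(2-h)}\,ds .
$$

Parametrize the curve $t\mapsto(\theta_f(t),\theta_g(\gamma(t)))$ by half the sum of its coordinates. This identifies $\mathcal H$ with those $h\in\mathcal K$ for which $x$ and $y$ are strictly increasing. Under this identification,
$$
\gamma=\theta_g^{-1}\circ y\circ x^{-1}\circ\theta_f,\qquad d_*(f,g\circ\gamma)^2=\tau_f(1)+\tau_g(1)-2\sqrt{\tau_f(1)\tau_g(1)}\,\Phi(h). \tag{15}
$$

The set $\mathcal K$ is weakly compact, and weak convergence in $\mathcal K$ implies uniform convergence of $x$ and $y$. Since $\sqrt{h(2-h)}$ is concave, $\Phi$ is weakly upper semicontinuous and attains its maximum.

For $0<\epsilon<1$, the function $h_\epsilon=(1-\epsilon)h+\epsilon$ corresponds to a homeomorphism, and $\Phi(h_\epsilon)\to\Phi(h)$ as $\epsilon\to0$. So the supremum over $\mathcal H$ equals the maximum over $\mathcal K$.

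*4. No interval is collapsed.* If $f$ has $r$ monotone pieces, then $V_r(f,t)$ is its total variation on $[0,t]$. Hence $\tau_f(t)-\tau_f(s)\ge2^{-r}|f(t)-f(s)|$ for $s<t$, and $\tilde f$ is Lipschitz. For reasonable $f$ and $g$, the function $\chi$ is therefore Lipschitz and bounded away from zero.

Let $h$ maximize $\Phi$, and let $S=\{h=0\}\cup\{h=2\}$. Passing from $h$ to $h_\epsilon$ moves $x$ and $y$ by at most $\epsilon$. It never decreases $\sqrt{h(2-h)}$, and on $S$ it increases this quantity by at least $\sqrt\epsilon$. Thus, with $C$ depending on $f$ and $g$,
$$
\Phi(h_\epsilon)\ge\Phi(h)-C\epsilon+(\min\chi)\,|S|\sqrt\epsilon .
$$
Letting $\epsilon\to0$ forces $|S|=0$. Every maximizer therefore corresponds to a homeomorphism, which proves part 1.

*5. Stability.* By (14), $\theta_{f_n}\to\theta_f$ uniformly. The limit is a homeomorphism, so the inverses also converge uniformly, and $\tilde f_n\to\tilde f$ uniformly. The same holds for $g_n$. With the evident notation,
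$$
\sup_{\mathcal K}|\Phi_n-\Phi|\le\|\chi_n-\chi\|_\infty\to0 .
$$
By (15), the infima converge.

The functions $h_n$ associated with $\gamma_n$ form a maximizing sequence for $\Phi$. Any subsequence has a weakly convergent further subsequence, whose limit maximizes $\Phi$. By step 4, the limiting $x$ and $y$ are homeomorphisms. Each of the four factors in the formula (15) for $\gamma_n$ then converges uniformly, which proves part 3. ∎
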